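# The Price of Emulating Classifier Chains by Structured Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier chains and structured SVMs have been regarded as two ways of training essentially the same multi-label model. We determine how much margin is lost in passing from the former to the latter. Consider linear chains on $m$ labels in which each classifier sees the instance and the preceding label and has margin $\gamma$. Suppose that $\kappa=1/(\gamma m^2)$ exceeds an absolute constant and that the input dimension is at least $\gamma^{-5/2}$. We prove that the best inverse margin attainable by a structured linear model, over all joint feature maps, is $\gamma^{-1}(\kappa/\ln^2\kappa)^{m-1}$ up to a constant factor per label. In such dimensions, the loss is exponential in $m$ exactly when $\gamma=O(m^{-2})$. We also construct a noise-free problem with sparse, high-dimensional inputs that a chain learns from $O(m^2)$ examples. The usual pairwise model represents this problem exactly. Nevertheless, when trained as a structured SVM or as a conditional random field, it keeps a constant subset 0/1 risk with $4^m$ examples, for every value of the regularization constant.

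## 1 INTRODUCTION

A classifier chain [11] predicts labels one after another, and each of its binary classifiers may use the earlier labels as features. Structured SVMs [15] and conditional random fields (CRFs) instead score complete label vectors and predict the best one. For linear chains and pairwise structured models, both approaches have one weight vector per label and one weight per pair of labels.

Dembczyński, Waegeman and Hüllermeier [6] compared chains with the structured SVMs of [7] on this basis. They viewed the two methods as sharing a representation and differing mainly in the training loss. Yet they also reported a noise-free ordinal problem that the chain learned without error and the structured SVM did not. This raises two questions. How large can the advantage of chaining be? And can it be removed by giving the structured model a better joint kernel?

Earlier comparisons of expressive power favor structured models. Daniely, Sabato and Shalev-Shwartz [5] showed that multiclass linear predictors essentially contain all trees of halfspaces with one leaf per class, and Andor et al. [1] showed that globally normalized models contain locally normalized ones. These inclusions do not control the norm of the weights. The norm, however, is what regularization penalizes and what enters guarantees such as the mistake bound of the structured perceptron [4]. Advantages of local training have been studied in [9], but we know of no earlier lower bound on the margin needed to emulate a chain with an arbitrary joint kernel.

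After fixing definitions in Section 2, we give such a bound in Section 3, together with a construction that matches it up to a constant factor per label. The hard chains solve an ordinal problem with only $m+1$ possible outputs. Section 4 shows that, for the pairwise feature map used in [6, 7], the same phenomenon can cost exponentially many training examples, under both hinge loss and log-loss. Section 5 briefly considers the $\epsilon$-approximate inference of [6].

## 2 CHAINS AND STRUCTURED MODELS

### 2.1 Linear Classifier Chains

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$ and let $\mathcal Y=\{-1,+1\}^m$. The $k$-th classifier of a chain receives an augmented input $\phi_k(x,y_1,\dots,y_{k-1})$ of Euclidean norm at most one. Two standard choices are

$$\phi_k=\frac{(x,1,y_1,\dots,y_{k-1})}{\sqrt{k+1}}\quad\text{and}\quad \phi_k=\frac{(x,1,y_{k-1})}{\sqrt3},$$

with $y_0=-1$. We call them the *full* chain and the *first-order* chain. For weights $w=(w_1,\dots,w_m)$ with $\|w_k\|\le1$, put

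$$t_k(x,y)=y_k\langle w_k,\phi_k(x,y_1,\dots,y_{k-1})\rangle\in[-1,1].$$

A pair $(x,y)$ is *$\gamma$-separated* by $w$ if $t_k(x,y)\ge\gamma$ for all $k$. For $\gamma>0$, greedy inference then returns $y$ on input $x$.

### 2.2 Emulation by a Joint Feature Map

A structured linear model predicts a maximizer of $\langle W,\Psi(x,y)\rangle$ over $y$, where $\Psi$ maps into a real Hilbert space. The map used in [6, 7] is

$$\Psi_2(x,y)=\big(y_1x,\dots,y_mx,(y_jy_k)_{j<k}\big).\tag{1}$$

We allow any map with $\|\Psi(x,y)\|\le1$, regardless of its dimension or the cost of inference. Such a map *emulates chains with norm $B$* if, for every $w$, there is a $W$ with $\|W\|\le B$ such that

$$\langle W,\Psi(x,y)-\Psi(x,\tilde y)\rangle\ge1\tag{2}$$

for all pairs $(x,y)$ that are $\gamma$-separated by $w$ and all $\tilde y\ne y$. The map may depend on $\phi,m,\gamma$ and $d$, but not on the unknown weights $w$.

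Let $M_\phi(m,\gamma)$ be the infimum of $B$ over all maps, so that $1/M_\phi$ is the best structured margin. We write $M(m,\gamma)$ for the first-order chain. Replacing the right-hand side of (2) by the Hamming distance changes these quantities by a factor of at most $m$.

## 3 THE MARGIN OF AN EMULATION

Throughout this section, $0<\gamma\le1$ and $\kappa=1/(\gamma m^2)$. We have not optimized the numerical constants.

### 3.1 Emulation by Polynomial Features

The simplest emulation weights each classifier so heavily that it outvotes all its successors. We reduce the growth of these weights by means of Chebyshev polynomials $T_D$, which Klivans and Servedio [8] used in a similar way for intersections of halfspaces.

**Theorem 1** *For every choice of the augmented inputs $\phi$,*

$$M_\phi(m,\gamma)\le\exp\Big(O\big(\gamma^{-1/2}\ln(2+m\sqrt\gamma)\big)\Big).\tag{3}$$

*If $\kappa\ge10^6$, then*

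$$M_\phi(m,\gamma)\le\frac{12}{\gamma}\left(\frac{480\,\kappa}{\ln^2\kappa}\right)^{m-1}.\tag{4}$$

*Proof:* Choose integers $D_1,\dots,D_m\ge1$, and let

$$p_k(t)=-T_{D_k}(1-2t),\qquad \Delta_k=T_{D_k}(1+2\gamma)-1.$$

Then $p_k\le1$ on $[-1,1]$ and $p_k\ge-1$ on $[0,1]$. Moreover, $p_k(t)-p_k(-t)\ge\Delta_k$ for $t\in[\gamma,1]$. Starting from $Z_{m+1}=1$, define $c_k=Z_{k+1}/\Delta_k$ and $Z_k=Z_{k+1}+2c_k$. Thus

$$c_k\le Z_k=1+2\sum_{j\ge k}c_j=\prod_{j\ge k}(1+2/\Delta_j).$$

Consider the score $F(x,y)=\sum_kc_kp_k(t_k(x,y))$. Let $(x,y)$ be $\gamma$-separated, and let $\tilde y$ first differ from $y$ at position $k$. The terms before $k$ agree, and $t_k(x,\tilde y)=-t_k(x,y)$. Hence

$$F(x,y)-F(x,\tilde y)\ge c_k\Delta_k-2\sum_{j>k}c_j=1.$$

Write $c_kp_k(t)=\sum_ia_{ki}t^i$ and $\Lambda=\sum_{k,i}|a_{ki}|$. Then $F=\langle W,\Psi\rangle$ for

$$\Psi=\Lambda^{-1/2}\bigoplus_{k,i}|a_{ki}|^{1/2}(y_k\phi_k)^{\otimes i},\qquad W=\Lambda^{1/2}\bigoplus_{k,i}\operatorname{sign}(a_{ki})|a_{ki}|^{1/2}w_k^{\otimes i},$$

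and we have $\|\Psi\|\le1$ and $\|W\|\le\Lambda$. All roots of $p_k$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_{D_k}(3)\le6^{D_k}$, which gives

$$M_\phi(m,\gamma)\le\sum_{k=1}^m6^{D_k}\prod_{j\ge k}(1+2/\Delta_j).\tag{5}$$

For (3), put $r=\gamma^{-1/2}$ and let every degree be $D=\lceil r\ln(2+2m/r)\rceil$. Since $T_D(1+2\gamma)\ge\frac12(1+2/r)^D\ge\frac12e^{D/r}$, we have $\Delta_j\ge m/r$. The right-hand side of (5) is then at most $m6^De^{2r}$, as required.

For (4), put $L=\ln\kappa$ and $D_k=1+\lfloor(k-1)L/4\rfloor$. Then $\gamma D_j^2\le L^2/\kappa\le\kappa^{-1/2}$. Convexity of $T_D$ on $[1,\infty)$ and $T_D'(1)=D^2$ give $\Delta_j\ge2\gamma D_j^2$. Consequently,

$$1+\frac2{\Delta_j}\le\frac2{\gamma D_j^2},\qquad 6^{D_k}\le6\kappa^{(k-1)/2}\le6\prod_{j<k}\frac1{\gamma D_j^2}.$$

So (5) is at most $6m2^m\gamma^{-m}\prod_jD_j^{-2}$. Finally,

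$$\prod_jD_j\ge(m-1)!\,(L/4)^{m-1}\ge\big(mL/(4e)\big)^{m-1}.$$

Using $m\le2^{m-1}$ and $64e^2<480$, we obtain (4). ∎

With all degrees equal to one, the score for a full or first-order chain is linear in the features (1), once a constant is appended to $x$. Pairwise models thus do represent chains on separated pairs, in agreement with [5]. The issue is the norm.

### 3.2 A Lower Bound for Every Feature Map

Our main result is that (4) cannot be improved by more than a constant factor per label. This includes its logarithmic term.

**Theorem 2** *If $\kappa\ge10^6$ and $d\ge\gamma^{-5/2}$, then first-order chains satisfy*

$$M(m,\gamma)\ge B_0:=\frac1{384\,\gamma}\left(\frac{\kappa}{23040\,\ln^2\kappa}\right)^{m-1}.$$

Exponential gaps between dimension and margin are known in binary classification [3, 13]. They cannot be applied here by comparing the scores of two fixed label vectors, because the chain distinguishes any two such vectors by a single halfspace of margin $\gamma$. The difficulty comes from having to make all comparisons with one scoring function.

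We first reduce an arbitrary feature map to a family of polynomials, by a Fourier argument in the spirit of the pattern matrix method [14]. We then show that score differences shrink geometrically along the chain. The repeated use of Markov's inequality along a decision list goes back to Beigel [2], and Markov-type inequalities that take the size of the coefficients into account were used for this purpose in [12].

Put $\eta=6\gamma$ and

$$U=\Big\{u\in\mathbb R^m:\ |u_k|\ge\eta\text{ for all }k,\ \ \sum_k(|u_k|-\eta)\le\tfrac18\Big\}.$$

Under the assumptions of Theorem 2, $m\eta\le1/2$, so $\|u\|_1\le5/8$ on $U$. Let $c(u)$ be the index of the first positive coordinate of $u$, or $m+1$ if there is none.

**Lemma 1** *Under the assumptions of Theorem 2, suppose that $\Psi$ emulates first-order chains with norm $B\le\kappa^m$. Then there are real polynomials $f_1,\dots,f_{m+1}$ in $m$ variables such that*

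*(i) $|f_j(u)|\le B$ for all $u\in\mathbb C^m$ with $\|u\|_1\le1$;*

*(ii) $f_{c(u)}(u)-f_j(u)\ge1/2$ for all $u\in U$ and $j\ne c(u)$.*

*Proof:* For $V\in\{\pm1\}^{m\times d}$, let $v_k$ be the $k$-th row of $V/\sqrt d$. Consider the chain with $w_k=(v_k,1,1)/\sqrt3$, for which

$$t_k(x,y)=\tfrac13\,y_k\big(\langle v_k,x\rangle+1+y_{k-1}\big).$$

It outputs $-1$ until some $\langle v_k,x\rangle$ is positive, and $+1$ from then on. Let $W_V$ be the weights that emulate it. Let $y^{(j)}$ consist of $j-1$ negative labels followed by positive ones. With $V$ and $\xi\in\{\pm1\}^d$ independent and uniform, and $x=\xi/\sqrt d$, define

$$f_j(u)=\mathbb E\Big[\langle W_V,\Psi(x,y^{(j)})\rangle\prod_{i=1}^d\Big(1+\xi_i\sum_ku_kV_{ki}\Big)\Big].\tag{6}$$

For (i), expand the product as $\sum_{S\subseteq\{1,\dots,d\}}\chi_S(\xi)\psi_S(V)$, where

$$\chi_S=\prod_{i\in S}\xi_i,\qquad \psi_S=\prod_{i\in S}\sum_ku_kV_{ki}.$$

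The $\chi_S$ are orthonormal. The $\psi_S$ are orthogonal in complex $L^2$ and have norms $\|u\|_2^{|S|}\le1$. By independence and the inequalities of Cauchy–Schwarz and Bessel,

$$|f_j(u)|\le\sum_S\big\|\mathbb E[W_V\psi_S]\big\|\,\big\|\mathbb E[\Psi(x,y^{(j)})\chi_S]\big\|\le B.$$

For (ii), let $u\in U$. The product in (6) is now a probability density. Under it, $\langle v_k,x\rangle$ is an average of $d$ independent signs with mean $u_k$. By Hoeffding's inequality, all $m$ averages lie within $\eta/2$ of their means, except with probability

$$\delta\le2me^{-d\eta^2/8}\le2me^{-4.5\,m\sqrt\kappa}\le\frac1{6\kappa^m}\le\frac1{4B+2}.$$

Outside this exceptional event, $\langle v_k,x\rangle$ has the sign of $u_k$ and absolute value at least $3\gamma$. Hence $(x,y^{(c(u))})$ is $\gamma$-separated and (2) applies. Score differences are always at least $-2B$, so

$$f_{c(u)}(u)-f_j(u)\ge1-\delta-2B\delta\ge1/2.\qquad∎$$

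These polynomials may have degree $d$. The next lemma shows that, because of (i), they behave as if their degree were about $\log_2B$.

**Lemma 2** *Let $g$ be a real polynomial in two variables, with $|g|\le K$ for complex $|s_1|,|s_2|\le2$ and $|g|\le G$ on $[0,1]^2$. Let $D\ge1$ be an integer with $K2^{-D}\le G$, and let $0\le\rho\le1/(4D^2)$. Then*

$$|g(\rho,-\rho)-g(0,0)|\le15D^2\rho\,G.$$

*Proof:* By Cauchy's estimate, the homogeneous part of $g$ of degree $j$ is at most $K(\|s\|_\infty/2)^j$ in absolute value. Let $P$ be the sum of the parts of degree at most $D$. Then $|P|\le2G$ on $[0,1]^2$, we have $P(0,0)=g(0,0)$, and $|g-P|\le\rho K2^{-D}\le\rho G$ at $(\rho,-\rho)$.

Markov's inequality states that $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$ for every univariate polynomial $p$ of degree at most $D$. Applying it repeatedly gives $|\partial_1^a\partial_2^bP(0,0)|\le2G(2D^2)^{a+b}$. Taylor's formula now yields

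$$|P(\rho,-\rho)-P(0,0)|\le2G\big(e^{4D^2\rho}-1\big)\le14D^2\rho\,G.\qquad∎$$

*Proof of Theorem 2:* Suppose that $\Psi$ emulates first-order chains with norm $B$. By (2), $B\ge1/2$. Since $B_0\le\kappa^m$, we may assume $B\le\kappa^m$ and apply Lemma 1. Put $\rho=32\eta=192\gamma$ and $D=\lceil\log_2(4B)\rceil$. Then $D\le3+m\log_2\kappa\le2m\ln\kappa$, so

$$D^2\rho\le\frac{768\ln^2\kappa}{\kappa}\le\frac14.\tag{7}$$

For $1\le k\le m$, define

$$U_k=\{u\in U:u_1=\dots=u_k=-\eta\},\qquad G_k=\sup_{u\in U_k}\big(f_{c(u)}(u)-f_k(u)\big).$$

By Lemma 1, $1/2\le G_k\le2B$.

*The first gap.* Let $u\in U_1$ and $g(t)=(f_{c(u)}-f_1)(u+te_1)$. Then $|g(t)|\le2B$ for complex $|t|\le3/8$. Also $g(2\eta)<0$, because $u+2\eta e_1$ lies in $U$ and has a positive first coordinate. The Schwarz lemma gives

$$g(0)\le|g(2\eta)-g(0)|\le4B\cdot\frac{2\eta}{3/8}\le\rho B.$$

Hence $G_1\le\rho B$.

*From one gap to the next.* Let $k<m$ and $u\in U_{k+1}$, and put $u'=u+2\eta e_{k+1}$. Both points lie in $U_k$, and $c(u')=k+1$. With $c=c(u)$, set

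$$a=f_{k+1}-f_k,\qquad b=f_c-f_k.$$

Lemma 1(ii) gives $b(u')<a(u')$. Therefore

$$f_c(u)-f_{k+1}(u)=b(u)-a(u)\le|b(u)-b(u')|+|a(u')-a(u)|.\tag{8}$$

We bound both terms in the same way. Let $(p,f)$ be either $(u,b)$ or $(u',a)$. In each case, $0\le f\le G_k$ at all points of $U_k$ that have the same signs as $p$. Put $z=p-\eta\operatorname{sign}(p)$, so that $z_1=\dots=z_{k+1}=0$ and $\|z\|_1\le1/8$. Define

$$q(s_1,s_2)=p+\frac{s_2}{16}\operatorname{sign}(p_{k+1})\,e_{k+1}-\frac{s_1+s_2}2\,z.$$

For $s\in[0,1]^2$, the point $q(s)$ has the signs of $p$, all its coordinates have absolute value at least $\eta$, and

$$\sum_j\big(|q_j(s)|-\eta\big)\le\frac{s_2}{16}+\frac18\Big(1-\frac{s_1+s_2}2\Big)\le\frac18.$$

Thus $q(s)\in U_k$ and $|f(q(s))|\le G_k$. For complex $|s_1|,|s_2|\le2$, we have $\|q(s)\|_1\le\frac58+\frac18+\frac14=1$, and thus $|f(q(s))|\le2B$.

Since $2B\,2^{-D}\le1/2\le G_k$, Lemma 2 applies to $f\circ q$. The point $q(0,0)$ is $p$, and $q(\rho,-\rho)$ is the other one of $u,u'$. Each term on the right of (8) is therefore at most $15D^2\rho\,G_k$, which proves

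$$G_{k+1}\le30D^2\rho\,G_k.$$

Altogether, $1/2\le G_m\le\rho B(30D^2\rho)^{m-1}$. Substituting (7) gives $B\ge B_0$. ∎

### 3.3 Consequences

For fixed $m$ and $\gamma\to0$, with $d\ge\gamma^{-5/2}$, the two theorems give

$$M(m,\gamma)=\Theta\big(\gamma^{-m}/\ln^{2m-2}(1/\gamma)\big).$$

The margins of the individual classifiers thus multiply, and the best kernel saves only logarithmic factors. For growing $m$, the theorems locate the point at which emulation becomes exponentially costly.

**Corollary 1** *Let $\gamma$ depend on $m$, and let $d\ge\gamma^{-5/2}$. Then $M(m,\gamma)\ge2^{\Omega(m)}$ if and only if $\gamma=O(m^{-2})$.*

*Proof:* If $\gamma m^2\to\infty$ along a subsequence, then (3) is $2^{o(m)}$ along it. If $\gamma=O(m^{-2})$, put $m'=\min\{m,\lfloor10^{-4}\gamma^{-1/2}\rfloor\}$, which is $\Omega(m)$. Appending classifiers that always output $+1$ shows that $M(m,\gamma)\ge M(m',\gamma)$ for large $m$. Since $1/(\gamma m'^2)\ge10^8$, Theorem 2 gives $M(m',\gamma)\ge10^{m'}$. ∎

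A first-order chain of margin $\gamma$ can be written as a full chain of margin at least $\gamma/\sqrt{m+1}$. Theorem 2 therefore applies to full chains with this smaller margin as well.

The obstruction also persists under soft margins and under log-loss.

**Corollary 2** *Under the assumptions of Theorem 2, for every $\Psi$ with $\|\Psi\|\le1$ there are a first-order chain and a distribution on its $\gamma$-separated pairs with the following property. Every $W$ has expected structured hinge loss (with 0/1 margin) at least $1-\|W\|/B_0$, and expected CRF log-loss at least $\ln2-\|W\|/(2B_0)$.*

*Proof:* The proof of Theorem 2 uses finitely many chains and instances. Hence, for one of these chains, no $W$ of norm below $B_0$ satisfies $\langle W,z\rangle\ge1$ for all of the finitely many corresponding differences $z=\Psi(x,y)-\Psi(x,\tilde y)$.

The shortest vector $\bar z$ in their convex hull has norm at most $1/B_0$, since otherwise $\bar z/\|\bar z\|^2$ would be such a $W$. Draw $(x,y,\tilde y)$ according to the convex coefficients of $\bar z$. The hinge loss at $(x,y)$ is at least $1-\langle W,z\rangle$. The log-loss is at least $\ln(1+e^{-\langle W,z\rangle})\ge\ln2-\langle W,z\rangle/2$. Now take expectations. ∎

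On the same distribution, the logistic chain with weights $\gamma^{-1}\ln(m/\delta)\,w_k$ has log-loss at most $\delta$, for any $\delta\in(0,1)$.

## 4 AN EXPONENTIAL GAP IN SAMPLE SIZE

A small margin does not by itself imply poor generalization. We now show that it does lead to poor generalization for the map (1) on a suitable problem. Instances are not normalized in this section.

### 4.1 The Learning Problem

Let $u$ be uniform on $\{\pm5,\pm7,\pm17\}^m$, and let $I$ be independent and uniform on $\{1,\dots,N\}$. The instance is $x=(u,e_I)\in\mathbb R^{m+N}$, and its label vector $y(u)$ is given by

$$y_1=\operatorname{sign}(u_1),\qquad y_k=\operatorname{sign}(u_k+6y_{k-1})\quad(k\ge2).\tag{9}$$

The identifier $I$ is irrelevant and plays the role of a rare word in a document.

The map (1) represents this problem exactly, through the score $\sum_k24^{-k}y_k(u_k+6y_{k-1})$ with $y_0=0$. Indeed, a first error at position $k$ loses at least $2\cdot24^{-k}$, whereas the later positions can gain at most $22\sum_{j>k}24^{-j}<24^{-k}$.

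Given $n$ independent examples $(x^i,y^i)$, the structured SVM and the CRF minimize $\frac12\|W\|^2+C\sum_i\ell_i(W)$, with

$$\ell_i=\max_y\big[d_H(y,y^i)-\langle W,z_i(y)\rangle\big]\quad\text{and}\quad\ell_i=\ln\sum_ye^{-\langle W,z_i(y)\rangle},$$

respectively. Here $d_H$ counts differing labels, and $z_i(y)=\Psi_2(x^i,y^i)-\Psi_2(x^i,y)$. Training is exact, and both methods predict an exact maximizer of the score.

**Theorem 3** *Let $m\ge100$, $100\le n\le4^m$ and $N\ge100n^2$.*

*(a) A full chain of homogeneous hard-margin linear SVMs with greedy inference has expected subset 0/1 risk at most $10730\,m^2/(n+1)$.*

*(b) With probability at least $0.95$ over the sample, the structured SVM and the CRF both have subset 0/1 risk at least $1/60$, simultaneously for all $C>0$.*

Taking $N=100\cdot16^m$ gives a single distribution that covers the whole range of $n$.

### 4.2 Analysis

*Proof of (a):* We use the leave-one-out bound for the homogeneous hard-margin SVM [16, Chapter 10]. If the inputs have norm at most $R$ and some $w$ separates the distribution with functional margin one, then the expected error is at most $R^2\|w\|^2/(n+1)$. For each classifier in (9), $R^2\le290m$ and $\|w\|^2\le37$. The chain errs only if some classifier errs when given the true preceding labels, so a union bound finishes the proof. ∎

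*Proof of (b):* The variable $y_mu_m$ has mean $8$ and variance $57$. By Chebyshev's inequality and a union bound, with probability at least $1-\frac{57}{16n}-\frac{n^2}{2N}\ge0.95$, the training identifiers are distinct and

$$\sum_iy^i_mu^i_m\ge4n.\tag{10}$$

Fix such a sample, one of the two methods, and $C>0$. Let $W$ be the solution. Denote the weight of $y_ku_j$ by $W_{kj}$ and that of $y_jy_k$ by $A_{jk}$. We will show that accurate prediction forces $W_{mm}$ to be exponentially smaller than $W_{22}$, which the optimality conditions do not permit.

*Step 1: Optimality conditions.* We have $W=C\sum_i\mathbb E_{y\sim q_i}z_i(y)$. For the SVM, $q_i$ is a distribution on the maximizers in $\ell_i$. For the CRF, it is the model distribution at $x^i$. Put $\mu_{ik}=C\,q_i(y_k\ne y^i_k)\in[0,C]$. Then

$$W_{kk}=2\sum_i\mu_{ik}\,y^i_ku^i_k.\tag{11}$$

The identifier of example $i$ has weight $2\mu_{ik}y^i_k$ for label $k$, and unseen identifiers have weight zero.

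Let $\mu=\min\{C,1/4\}$ for the SVM. For the CRF, let $\mu>0$ solve $\mu(1+e^{4\mu})=C$. With $\nu=\max\{1,\mu\}$, we claim that

$$\|W\|\le3\nu\sqrt{nm},\qquad W_{22}\le14\,\mu n\sqrt m.\tag{12}$$

For the first bound, compare $W$ with a model that uses only the identifiers. For the SVM, the weights $y^i_k/2$ give zero loss and objective value $nm/8$. For the CRF, the weights $2\mu y^i_k$ give objective value

$$nm\big(2\mu^2+C\ln(1+e^{-4\mu})\big)\le nm(2\mu^2+2\mu)\le4nm\nu^2.$$

The second bound follows from the first if $\mu\ge1/4$. Otherwise $C\le4\mu$, and (11) gives $W_{22}\le34Cn\le136\mu n$, which suffices because $m\ge100$.

*Step 2: Accurate prediction forces geometric decay.* On an unseen identifier, the score is

$$S(u,y)=\sum_{k,j}W_{kj}y_ku_j+\sum_{j<k}A_{jk}y_jy_k.$$

Call $u$ *good* if $y(u)$ maximizes $S(u,\cdot)$, and *bad* otherwise. If $\mathbf P(u\text{ is bad})\ge1/54$, the risk is at least $(1-n/N)/54>1/60$. We therefore assume $\mathbf P(u\text{ is bad})<1/54$ and derive a contradiction.

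For any two coordinates of $u$, the remaining ones can be fixed so that all $36$ completions are good. We may even require a specified third coordinate to have absolute value at least $7$. Otherwise, bad vectors would have probability at least $\frac23\cdot\frac1{36}=\frac1{54}$.

Let $2\le k<m$. Apply this observation to the coordinates $k,k+1$, requiring $|u_{k+2}|\ge7$ if $k+2\le m$. Only the labels $k$ and $k+1$ vary among the completions. Changing the signs of all coordinates preserves goodness, so we may assume $y_{k-1}=-1$.

For good $u,\tilde u$ with labels $y,\tilde y$, adding $S(u,y)\ge S(u,\tilde y)$ and $S(\tilde u,\tilde y)\ge S(\tilde u,y)$ cancels the pairwise terms and gives

$$\sum_{l,j}(y_l-\tilde y_l)W_{lj}(u_j-\tilde u_j)\ge0.$$

Write $\alpha=W_{kk}$, $\beta=W_{k,k+1}$, $\beta'=W_{k+1,k}$ and $\alpha'=W_{k+1,k+1}$. Three pairs of completions give the following inequalities.

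| $(u_k,u_{k+1})$ | labels | $(\tilde u_k,\tilde u_{k+1})$ | labels | inequality |
|---|---|---|---|---|
| $(7,-5)$ | $(+,+)$ | $(5,5)$ | $(-,-)$ | $\alpha+\beta'\ge5(\beta+\alpha')$ |
| $(7,17)$ | $(+,+)$ | $(5,7)$ | $(-,+)$ | $\alpha+5\beta\ge0$ |
| $(7,-5)$ | $(+,+)$ | $(17,-7)$ | $(+,-)$ | $\alpha'\ge5\beta'$ |

Hence $5\alpha'\le\alpha-5\beta+\beta'\le2\alpha+\alpha'/5$, that is, $\alpha'\le\frac5{12}\alpha$. Writing $a=W_{mm}$, we conclude that

$$a\le(5/12)^{m-2}\,W_{22}.\tag{13}$$

*Step 3: The other weights $W_{mj}$ and $A_{jm}$ are small as well.* Put

$$g(u)=\sum_{j<m}\big(W_{mj}u_j+A_{jm}y_j(u)\big).$$

For $j<m$, apply the observation of Step 2 to the coordinates $j,m$, requiring $|u_{j+1}|\ge7$ if $j+1<m$. Goodness at $u_m=\pm7$ gives $|g|\le7a$ for every value of $u_j$. In particular, $a\ge0$.

Among the first $m-1$ labels, only $y_j$ depends on $u_j$. Comparing $u_j=7$ with $u_j=17$ gives $10|W_{mj}|\le14a$. Comparing $u_j=7$ with $u_j=-7$ gives $|14W_{mj}+2A_{jm}|\le14a$. Thus $|W_{mj}|\le1.4a$ and $|A_{jm}|\le16.8a$. By (12), (13) and $n\le4^m$, all $u$ and all $y\in\mathcal Y$ satisfy

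$$\Big|\sum_jW_{mj}u_j+\sum_{j<m}A_{jm}y_j\Big|\le41\,ma\le709\,m^{3/2}(5/6)^m\,\nu\le\frac{\nu}{100},\tag{14}$$

where the last inequality uses $m\ge100$.

*Step 4: All examples contribute almost equally to the last label.* At $x^i$, change the last coordinate of any candidate vector from $y^i_m$ to $-y^i_m$. By (14), this lowers its score by $4\mu_{im}+\delta$, where $\delta$ may depend on the candidate and $|\delta|\le\nu/50$. We claim that

$$|\mu_{im}-\mu|\le\mu/40\quad\text{for all }i.\tag{15}$$

For the SVM, $\nu=1$, and the change raises $d_H$ by one. If $4\mu_{im}>1.02$, no maximizer in $\ell_i$ has a wrong last label. This would force $\mu_{im}=0$, which is absurd. If $4\mu_{im}<0.98$, every maximizer has a wrong last label, so $\mu_{im}=C$. Hence

$$\min\{C,0.98/4\}\le\mu_{im}\le\min\{C,1.02/4\},$$

which implies (15).

For the CRF, condition on the first $m-1$ labels and average. The intermediate value theorem gives some $|\delta|\le\nu/50$ with

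$$\mu_{im}\big(1+e^{4\mu_{im}+\delta}\big)=C=\mu\big(1+e^{4\mu}\big).$$

The function $t\mapsto\ln(1+e^t)$ is increasing and 1-Lipschitz. It follows that both $|\ln(\mu_{im}/\mu)|\le|\delta|$ and $4|\mu_{im}-\mu|\le|\delta|$. The first inequality gives (15) when $\mu\le1$, and the second gives it when $\mu>1$.

Finally, (10), (11) and (15) yield

$$a\ge2\mu\big(4n-\tfrac{17}{40}n\big)\ge7\mu n.$$

On the other hand, (12) and (13) yield $a\le14\sqrt m\,(5/12)^{m-2}\mu n$. For $m\ge100$, this is a contradiction. ∎

## 5 DISCUSSION: HYPOTHESIS SPACES REVISITED

In Theorem 3, the structured model fails under both losses, while a chain of SVMs succeeds. The advantage of chaining in this example is therefore due neither to the log-loss nor to a richer hypothesis space. A chain can give all its classifiers the same scale, whereas a joint pairwise score has to express their precedence through its weights.

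For inference beyond greedy search, there is also a difference in representation. The $\epsilon$-approximate algorithm returns the joint mode whenever its probability exceeds $\epsilon$ [6, Corollary 1]. Already for $\epsilon=1/4$, a short reduction to a known result rules out emulation in polynomial dimension, at any norm.

**Proposition 1** *Let $m=r+2$, and let the instances be $x\in\{0,1\}^{r^3}$. Suppose that, for every full logistic chain whose joint mode is always unique and has probability above $1/4$, some $W$ makes this mode the unique maximizer of $\langle W,\Psi(x,\cdot)\rangle$ for all $x$. Then $\Psi$ has dimension $2^{\Omega(m)}$.*

*Proof:* Split $x$ and $v\in\{0,1\}^{r^3}$ into $r$ blocks of length $r^2$. Razborov and Sherstov [10] proved that a real matrix indexed by $(v,x)$ has rank $2^{\Omega(r)}$ if it is positive when $\langle v_k,x_k\rangle\ge1$ for all $k$, and negative otherwise.

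Use labels $b_0,\dots,b_{r+1}\in\{0,1\}$, with $\mathbf P(b_0=1)=0.4$. For $1\le k\le r$, give $b_k$ the logit

$$K\Big(\tfrac12-\langle v_k,x_k\rangle-\sum_{j=0}^{k-1}b_j\Big),$$

and give $b_{r+1}$ the logit $K(\sum_{k=1}^rb_k-1)$.

As $K\to\infty$, the vector $b^*=(1,0,\dots,0)$ has probability $0.4$. If $\langle v_k,x_k\rangle\ge1$ for all $k$, the zero vector has probability $0.6$. Otherwise, this mass is split equally between two other vectors. For large finite $K$, the mode is thus the zero vector in the first case and $b^*$ in the second, and its probability exceeds $1/4$. If $W_v$ emulates this chain, the matrix $\langle W_v,\Psi(x,0)-\Psi(x,b^*)\rangle$ has the required signs. Its rank is at most the dimension of $\Psi$. ∎

## 6 CONCLUSIONS

Structured linear models can represent greedy linear chains, but only at a steep price in margin. For first-order chains with $\gamma\le10^{-6}m^{-2}$ in dimension at least $\gamma^{-5/2}$, we determined this price up to a constant factor per label, over all joint feature maps. For pairwise features with Euclidean regularization, we gave a high-dimensional problem on which the price is paid in exponentially many training examples.

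Two questions remain open. For $\gamma$ much larger than $m^{-2}$, the exponent in (3) exceeds the lower bound from the proof of Corollary 1 by a factor of order $\ln(m\sqrt\gamma)$. Moreover, while our margin bound holds for every kernel, our bound on the sample size is specific to the map (1) and the subset 0/1 loss. It would be interesting to know for which other kernels and losses it persists.
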